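\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\hh}{\hat{\mathbf{h}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
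\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{The Price of Feeding Back Only the Estimate: Tracking Error Lower Bounds for $\ell_1$-$\ell_1$ Minimization and Deep Unfolding RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive $\ell_1$-$\ell_1$ minimization, and the recurrent neural networks (RNNs) obtained by unfolding it, reconstruct each frame from the current measurements and the previous estimate. When only $k$ of the $N$ coefficients change per frame, one hopes that about $k\log N$ measurements per frame suffice. We prove that under noise this fails by a polynomial factor, because of what the recurrence feeds back. For $s$-sparse frames and Gaussian sensing, every permutation-invariant convex penalty on the change, solved exactly or unfolded to any depth, has worst-case steady-state error at least of order $\sigma^2\sqrt{ks}/\log(es/k)$. For $s=N$ this square-root law is sharp up to logarithms among symmetric recursions. Learning does not remove the obstruction. For $s=N$, every piecewise-affine RNN whose only state is its estimate needs $k^{2/3}N^{1/3}$ measurements for stable tracking, up to a logarithm, whatever its depth and weights. Coming within logarithmic factors of $k$ measurements requires nearly $N$ bits of additional state, and $O(N\log N)$ additional real numbers suffice. The lower bounds rest on an entropy balance: a recursion cannot, in the long run, write more information into its estimate than it reads from its residual.
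\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressive} video sensing and dynamic imaging call for the reconstruction of a sequence of sparse vectors $\bh_t\in\R^N$, one frame at a time, from measurements $\bx_t=\bA_t\bh_t+\bw_t\in\R^n$. The standard way to exploit the similarity of consecutive frames is to solve
\begin{equation}\label{eq:program}
\hh_t\in\arg\min_{\bh}\Big\{\tfrac12\|\bx_t-\bA_t\bh\|_2^2+\lambda\|\bh\|_1+R(\bh-\hh_{t-1})\Big\}.
\end{equation}
An $\ell_1$ penalty $R$ gives $\ell_1$-$\ell_1$ minimization \cite{Mota}, and a quadratic one gives the dynamic filter analyzed in \cite{Charles}; see \cite{Review} for a survey. Unfolding \cite{Gregor} a solver of \eqref{eq:program} produces a deep RNN, such as Sista-RNN \cite{Wisdom} or $\ell_1$-$\ell_1$-RNN \cite{Le}. Luong, Joukovsky and Deligiannis \cite{Luong} added learned weights for every unit and layer. They found that the resulting reweighted-RNN keeps improving with depth, and they studied its generalization error (see also \cite{Joukovsky}).

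These architectures share a feature that separates them from the stacked RNNs with which \cite{Luong} compares them. However deep the network is, only its last layer is passed to the next frame, and that layer is the estimate. We ask what this design can achieve with the best depth and weights.

Suppose that frames are $s$-sparse and that $k\ll s$ coefficients change per frame. If the previous frame were known exactly, about $k\log N$ measurements would give a squared error of order $\sigma^2k\log N$ at noise level $\sigma$ \cite{Dantzig}. In operation, however, the previous frame is itself an estimate. The guarantees of \cite{Mota} for the closed loop cover only noiseless measurements, and the time-invariant error bounds of \cite{Charles,Zhan} need $n\ge s$. These results leave open whether a recursion of this kind can track a noisy sequence at a rate set by $k$. We show that it cannot.

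\textbf{Contributions.}
\begin{itemize}
\item We prove that \eqref{eq:program}, with any permutation-invariant convex $R$, has tracking error at least $c\sigma^2\sqrt{ks}/\log(es/k)$. The same holds for its unfoldings of any depth (Theorem~\ref{thm:sym}).
\item We prove a polynomial lower bound without any symmetry. For $s=N$ it covers every piecewise-affine RNN that feeds back its estimate and $M$ further bits, including reweighted-RNN with arbitrary learned parameters (Theorem~\ref{thm:gen}).
\item We analyze two reference networks. One attains the square-root law for $s=N$. The other keeps additional state and has error $O(\sigma^2k\log^2N)$, so the lower bounds are not statistical limits (Theorem~\ref{thm:up}).
\end{itemize}

\section{Recurrent Neural Networks with Estimate Feedback}
In this section we fix the signal model and describe the decoders to which the bounds apply. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $c,C$ are positive absolute constants. All maps are measurable.

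\textbf{Signal model.} A sequence is \emph{admissible} if $\|\bh_t\|_0\le s$ and the innovations $\be_t=\bh_t-\bh_{t-1}$ satisfy $\|\be_t\|_0\le k$ and $\|\be_t\|\le B$, where $B\ge k\sigma$ is fixed. The frames themselves may have any amplitude. As in \cite{Mota}, a new matrix $\bA_t$ with i.i.d.\ $\mathcal N(0,1/n)$ entries is drawn for each frame; a fixed matrix never observes an error in its null space. The noise is $\bw_t\sim\mathcal N(0,\sigma^2\bI)$. The decoder starts from $\hh_0\sim\mathcal N(\bh_0,\gamma^2\bI)$, where $\gamma>0$ may be arbitrarily small. All these variables are independent. An orthonormal dictionary can be absorbed into $\bA_t$.

The \emph{tracking error} of a decoder is
\begin{equation}\label{eq:risk}
\cE=\limsup_{T\to\infty}\ \sup_{(\bh_t)\text{ admissible}}\ \frac1T\sum_{t=1}^T\E\|\hh_t-\bh_t\|^2 .
\end{equation}
Following the usual notion of stable recovery \cite{CRT}, we call the decoder \emph{$\Gamma$-stable} if $\cE\le\Gamma\,\E\|\bw_t\|^2=\Gamma n\sigma^2$.

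\textbf{Symmetric programs and their unfoldings.} A \emph{symmetric program} is \eqref{eq:program} with $\lambda>0$ and a convex, permutation-invariant $R:\R^N\to[0,\infty)$. Ties are broken by taking the minimizer closest to $\hh_{t-1}$. A \emph{symmetric unfolding} starts from $\bh^{(0)}=\hh_{t-1}$, computes
\begin{equation}\label{eq:unfold}
\bh^{(l)}=\mathrm{prox}_{\lambda_l\|\cdot\|_1+R_l(\cdot-\hh_{t-1})}\Big(\bh^{(l-1)}+\eta_l\bA_t^\T(\bx_t-\bA_t\bh^{(l-1)})-\eta_l'(\bh^{(l-1)}-\hh_{t-1})\Big)
\end{equation}
for $l=1,\dots,d$, and returns $\hh_t=\bh^{(d)}$. Each $R_l$ is either a penalty as above or a reweighted norm $\sum_i g_l(|h^{(l-1)}_i-\hat h_{t-1,i}|)\,|v_i|$ in the style of \cite{CWB}, with $g_l\ge0$. All parameters may also depend on $t$. This includes Sista-RNN and $\ell_1$-$\ell_1$-RNN with an orthonormal dictionary and identity transition.

\textbf{Piecewise-affine RNNs.} A \emph{piecewise-affine RNN with $M$ extra bits} is a recursion
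\[
(\hh_t,m_t)=\Psi_t(\bA_t,\bx_t,\hh_{t-1},m_{t-1}),
\]
where $m_t$ ranges over at most $2^M$ values and $m_0$ is fixed. For each $(t,\bA,m)$, the space of pairs $(\bx,\hh)$ is cut by finitely many affine inequalities into pieces. On each piece the new estimate is affine and the new $m$ is constant. The dependence on $\bA$ is arbitrary. The reweighted-RNN of \cite{Luong}, run with $\bA_t$ at frame $t$, has this form with $M=0$ for all values of its parameters $\mathbf Z_l,\bg_l,\mathbf G$. So does any ReLU network, of any width and depth, that feeds back only its output.

\textbf{Residual recursions.} Both families will be reduced to recursions of the form
\begin{equation}\label{eq:res}
\br_t=\bx_t-\bA_t\hh_{t-1},\qquad
\hh_t=\hh_{t-1}+\bD_t(\bA_t,\br_t,m_{t-1}),\qquad
m_t=\mu_t(\bA_t,\br_t,m_{t-1}),
\end{equation}
with arbitrary maps $\bD_t$ and $\mu_t$. We call \eqref{eq:res} an \emph{$M$-bit residual recursion} if $m_t$ ranges over at most $2^M$ values and $m_0$ is fixed. We call it a \emph{symmetric residual recursion} if there is a set $S$ of $s$ coordinates such that
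\begin{equation}\label{eq:equiv}
\bD_t(\bA\bPi^\T,\br,m)=\bPi\bD_t(\bA,\br,m),\qquad \mu_t(\bA\bPi^\T,\br,m)=\mu_t(\bA,\br,m)
\end{equation}
for every matrix $\bPi$ that permutes the coordinates in $S$. In this case $m_t$ may be a real vector of any dimension, and $m_0=\hh_{0,S^c}$.

\textbf{Two reference networks.} Let $n$ be even, $N\ge5k$ and $\Lambda_N=\log(eN/k)$. Write $\phi_\theta$ for soft thresholding at level $\theta$. Split the rows of $\sqrt2\bA_t$ into halves $\bP,\bQ$, and split $\sqrt2\br_t$ accordingly into $\br',\br''$. Starting from $\bp^{(0)}=\mathbf 0$, compute
\begin{equation}\label{eq:ista}
\bp^{(l)}=\phi_{\vartheta_l}\big(\bp^{(l-1)}+\bP^\T(\br'-\bP\bp^{(l-1)})\big),\qquad l=1,\dots,d,
\end{equation}
where $\vartheta_l$ is the $2k$-th largest magnitude in the argument. Let $\hat\be$ be the projection of $\bp^{(d)}$ onto the ball of radius $B$, and put
\begin{equation}\label{eq:pseudo}
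\bu_t=\hh_{t-1}+\hat\be+\bQ^\T(\br''-\bQ\hat\be),\qquad \tau_t^2=\tfrac2n\|\br''-\bQ\hat\be\|^2,\qquad \alpha^2=32\Lambda_N .
\end{equation}

The \emph{one-state network} feeds back only its estimate:
\begin{equation}\label{eq:one}
\tilde\bh=\hh_{t-1}+\nu(\bu_t-\hh_{t-1}),\qquad \hh_t=\tilde\bh+\phi_{\alpha\tau_t}(\bu_t-\tilde\bh),\qquad \nu=\sqrt{k\Lambda_N/N}.
\end{equation}

The \emph{multi-state network} uses $J=\lceil\log_2(N/k)\rceil$ further time scales. For $0\le j\le J$, cut time into consecutive blocks of $2^j$ frames and let $\cI_j$ be the latest completed block, so that $\cI_0=\{t\}$. Let $\bar\bu_j$ be the mean of $\bu$ over $\cI_j$, and let $\theta_j=\alpha2^{-j}(\sum_{t'\in\cI_j}\tau_{t'}^2)^{1/2}$. The network returns $\hh_0$ for $t<2^J$. Afterwards it returns $\hh_t=\bq^{(0)}$, where
\begin{equation}\label{eq:multi}
\bq^{(J+1)}=\mathbf 0,\qquad \bq^{(j)}=\bq^{(j+1)}+\phi_{\theta_j}(\bar\bu_j-\bq^{(j+1)}).
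\end{equation}
It stores a running sum and a completed sum for each $j$, that is, $O(N\Lambda_N)$ numbers. Each layer in \eqref{eq:multi} is the $\ell_1$-$\ell_1$ proximal operator of \cite{Luong} with its first weight set to zero.

\section{Tracking Error Analysis}
Put $\Lambda=\log(es/k)$. The lower bounds are stated for $n\ge\Lambda$, and we have not optimized their constants.

\subsection{Lower bounds}
\begin{theorem}[Square-root law]\label{thm:sym}
Let $s\ge625k$. Every symmetric program, every symmetric unfolding and every symmetric residual recursion satisfies
\[
\cE\ge c\,\sigma^2\,\frac{\sqrt{ks}}{\Lambda}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\begin{theorem}[Arbitrary weights and bounded memory]\label{thm:gen}
Let $s\ge10^6\max\{k,M\}$. Every $M$-bit residual recursion satisfies
\[
\cE\ge \frac{c\,\sigma^2k}{\Lambda}\,\min\Big\{\Big(\frac sk\Big)^{1/3},\ \Big(\frac sM\Big)^{1/2},\ n\Lambda^2\Big\},
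\]
where the middle term is omitted if $M=0$. If $s=N$, the bound also holds for every piecewise-affine RNN with $M$ extra bits.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

\begin{corollary}\label{cor}
A $\Gamma$-stable decoder covered by Theorem~\ref{thm:sym} has $n\ge c\sqrt{ks}/(\Gamma\Lambda)$. If $k\Lambda\ge C\Gamma$, a $\Gamma$-stable decoder covered by Theorem~\ref{thm:gen} has
\[
n\ge\frac{c}{\Gamma\Lambda}\min\big\{k^{2/3}s^{1/3},\ k\sqrt{s/M}\big\}.
\]
\end{corollary}
\begin{proof}
Insert $\cE\le\Gamma n\sigma^2$. The condition $k\Lambda\ge C\Gamma$ excludes the third term of the minimum in Theorem~\ref{thm:gen}.
\end{proof}

In particular, fix $\Gamma\ge1$ and $a\ge0$, and let $s=N$ with $N/k$ large. A $\Gamma$-stable piecewise-affine RNN that uses $n\le k\Lambda^a$ measurements must carry $M\ge cN/(\Gamma^2\Lambda^{2a+2})$ bits besides its estimate.

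Both proofs use innovations slightly below the noise level. One frame does not reveal where they are, so the decoder has to accumulate evidence. The estimate consists of $N$ exact real numbers and may seem to offer unlimited room for this. However, Lemma~\ref{lem:entropy} shows that the information written into the error per frame is on average at most the information read from it, which is $O(\cE/\sigma^2+k)$. An accurate decoder can therefore write little. It then misses each innovation for many frames, and the missed innovations add up to a large error.

\subsection{Upper bounds}
\begin{theorem}\label{thm:up}
Let $d\ge\log_2(2B/\sigma)$ and $n\ge C\log(2B/\sigma)$. For every $s\le N$:
\begin{enumerate}
\item[(a)] if $n\ge C\sqrt{kN\Lambda_N}$, the one-state network has $\cE\le C\sigma^2\sqrt{kN\Lambda_N}$;
\item[(b)] if $n\ge Ck\Lambda_N^2$, the multi-state network has $\cE\le C\sigma^2k\Lambda_N^2$.
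\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:up}.
\end{proof}

The one-state network is a symmetric residual recursion without memory. Theorem~\ref{thm:sym} is therefore sharp for that class, up to a factor $\Lambda^{3/2}$, when $s$ is proportional to $N$. Table~\ref{tab} collects the resulting rates.

\begin{table}[h]
\centering
\caption{Measurements per frame for stable tracking ($s=N$, logarithmic factors omitted).}\label{tab}
\begin{tabular}{lcc}
\toprule
Decoder & Necessary & Sufficient\\
\midrule
Symmetric residual recursion & $\sqrt{kN}$ & $\sqrt{kN}$\\
Residual recursion without memory & $k^{2/3}N^{1/3}$ & $\sqrt{kN}$\\
$M$-bit residual recursion & $\min\{k^{2/3}N^{1/3},\,k\sqrt{N/M}\}$ & $\sqrt{kN}$\\
Multi-state network & --- & $k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with existing bounds}
\textbf{Recursive sparse recovery.} Mota et al.\ \cite{Mota} prove exact reconstruction by recursive $\ell_1$-$\ell_1$ minimization and explain why their argument does not extend to noise. Charles et al.\ \cite{Charles} and Zhan and Vaswani \cite{Zhan} allow noise, under a restricted isometry property of order at least $s$. Corollary~\ref{cor} shows that no analysis of a symmetric program can remove the polynomial dependence on $s$. We know of no earlier lower bound of this kind.

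\textbf{Deep unfolding RNNs.} The bounds in \cite{Luong,Joukovsky} concern the difference between test loss and training loss. Ours concern the worst-case loss itself and hold for all parameter values, so more training data cannot improve them.

\textbf{Adaptive filters.} A square-root balance between lag and noise is classical for the linear LMS filter \cite{Widrow}. Theorem~\ref{thm:sym} shows that it persists for arbitrary nonlinear symmetric updates, even though sparse innovations permit a much smaller error.

\textbf{Memory-limited estimation.} Shamir \cite{Shamir} and Steinhardt and Duchi \cite{Steinhardt} prove lower bounds for algorithms whose entire state has few bits. They do not apply to a state that contains $N$ real numbers. We borrow their device of dividing an information budget among coordinates. The budget itself comes from an entropy balance, a long-run form of the limit on feedback control of Touchette and Lloyd \cite{Touchette}. The reference networks combine familiar ingredients: the correction \eqref{eq:pseudo} is used in message passing \cite{DMM}, and \eqref{eq:multi} adapts the intersection of confidence intervals \cite{GN}.

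\section{Conclusions}
Feeding back only the estimate costs a polynomial factor in tracking error and in measurements. For symmetric recursions the cost follows a square-root law. For $s=N$, neither depth nor learned weights remove the polynomial factor, while additional recurrent state does.

Several questions remain. The exact exponent without symmetry lies between $1/3$ and $1/2$, and we do not determine it. For general piecewise-affine RNNs we need $s=N$, since otherwise the coordinates outside the support could serve as real-valued memory. We do not prove a matching upper bound for $s\ll N$. Finally, the bounds concern fresh Gaussian matrices and the worst case over frame amplitudes. They do not cover learned sensing matrices or a particular data distribution.

\appendices
\section{Reduction to residual recursions}
Write $\bz_t=\hh_t-\bh_t$. For signals supported on $S$, the variables $\bz_t,\br_t,m_t$ of a residual recursion depend on the innovations but not on $\bh_0$.

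\begin{proposition}\label{prop:red}
For every decoder in Theorem~\ref{thm:sym} (respectively, Theorem~\ref{thm:gen}) there are a set $S$ of $s$ coordinates and a residual recursion, symmetric on $S$ (respectively, with $M$ bits), with the following property. For every random sequence of admissible innovations supported on $S$, drawn independently of the other variables, the errors $\bz_t$ of the residual recursion satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E\|\bz_t\|^2\le\cE,
\]
where $\cE$ is the tracking error of the given decoder.
\end{proposition}
\begin{proof}
If the decoder is a residual recursion, this holds because a supremum dominates an average. Otherwise we take $\bh_0=\beta\bu$ for a suitable $\bu$ supported on $S$, and write $\bz_t^\beta$ for the error of the given decoder. By Fatou's lemma it suffices to show that, for each $T$, almost surely
\begin{equation}\label{eq:fatou}
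\liminf_{\beta\to\infty}\sum_{t\le T}\|\bz_t^\beta\|^2\ge\sum_{t\le T}\|\bz_t\|^2 .
\end{equation}

\emph{Symmetric programs and unfoldings.} Take any $S$ and let $\bu$ be its indicator vector. In every term $\|\bh\|_1$, replace $|h_i|$ by $h_i$ for $i\in S$. In the variable $\bh-\hh_{t-1}$, and up to additive constants, the modified problems depend on $(\bx_t,\hh_{t-1})$ only through $\br_t$ and $m_{t-1}=\hh_{t-1,S^c}$. They define a symmetric residual recursion; we set $\bD_t=\mathbf 0$ if the modified version of \eqref{eq:program} has no minimizer.

Fix a realization. For large $\beta$, all modified iterates up to time $T$ are positive on $S$. Each modified objective is at most the original one, with equality when $\bh_S\ge0$. Hence a modified minimizer that is positive on $S$ also solves the original problem. In that case every original minimizer is a modified one, so the tie-breaking agrees. The two decoders therefore coincide until a modified problem has no minimizer. If that happens, the original minimizer has a nonpositive entry in $S$; otherwise it would be a local, hence global, minimizer of the modified convex objective. Its error then tends to infinity with $\beta$. In both cases \eqref{eq:fatou} holds.

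\emph{Piecewise-affine RNNs.} Here $S=\{1,\dots,N\}$. For fixed $(t,\bA,\br,m)$, the map $\hh\mapsto\Psi_t(\bA,\br+\bA\hh,\hh,m)$ has finitely many pieces, on each of which it has the form $(\mathbf W\hh+\bD,\mu)$. Call $\bu$ generic if it is parallel to none of the hyperplanes defining these pieces, and if $\mathbf W\bu\ne\bu$ for each $\mathbf W\ne\bI$ that occurs. Almost every $\bu$ is generic. By Fubini's theorem we can fix one $\bu$ that is generic for all $t,m$ and almost all $(\bA,\br)$.

For such $(t,\bA,\br,m)$ there is a single piece that contains $\beta\bu+\by$ for every fixed $\by$ and all sufficiently large $\beta$. Use the $\bD$ and $\mu$ of this piece to define \eqref{eq:res}. Along this recursion $(\bA_t,\br_t)$ has a density, so the exceptional null sets are almost surely avoided. If $\mathbf W=\bI$ at all frames up to $T$, the two decoders agree for large $\beta$. Otherwise, at the first frame with $\mathbf W\neq\bI$, we have $\bz_t^\beta=\beta(\mathbf W-\bI)\bu+O(1)$, which diverges. This proves \eqref{eq:fatou}.
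\end{proof}

\section{Supporting lemmas for the lower bounds}
By scaling, let $\sigma=1$. We work with the residual recursion of Proposition~\ref{prop:red} and label the coordinates so that $S=\{1,\dots,s\}$. For a nonnegative sequence, write $\overline a=\limsup_T T^{-1}\sum_{t\le T}a_t$. This average is subadditive, is unchanged by time shifts, and satisfies the Cauchy--Schwarz inequality.

\textbf{The random signal.} Put $\delta=1/(60\sqrt\Lambda)$. For each frame, independently draw $K_t$ uniformly from $\{k-1,k\}$, sites $i_{t,1},\dots,i_{t,k}$ uniformly from $S$, and uniform signs $\chi_{t,1},\dots,\chi_{t,k}$. With $\mathbf 1_i$ the $i$-th unit vector, set
\[
\be_t=\delta\sum_{q\le K_t}\chi_{t,q}\mathbf 1_{i_{t,q}} .
\]
We call the summands \emph{spikes}. Split the noise as $\bw_t=\bv_t+\bv_t'$ with independent $\mathcal N(0,\bI/2)$ terms. Then
\begin{equation}\label{eq:dyn}
\bz_t^-:=\bz_{t-1}-\be_t,\qquad \br_t=-\bA_t\bz_t^-+\bv_t+\bv_t',\qquad \bz_t=\bz_t^-+\bD_t .
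\end{equation}
Let $D_t=\E\|\bz_t\|^2$ and $D_t^-=\E\|\bz_t^-\|^2\le D_{t-1}+k\delta^2$.

Each theorem is proved by choosing an integer $L$ with $1\le L\le s/(8k)$ and refuting the hypothesis
\begin{equation}\label{eq:hyp}
\overline D<kL\delta^2/128 .
\end{equation}
Proposition~\ref{prop:red} then gives $\cE\ge kL\delta^2/128$. From now on we assume \eqref{eq:hyp}. It implies that every $D_t$ is finite, that $D_T=O(T)$, and that
\[
\overline D,\ \overline{D^-}\le\rho:=2kL\delta^2 .
\]

\begin{lemma}[Missed spikes accumulate]\label{lem:acc}
Let $\by_t\in\R^S$ be a fixed function of $\bz_t$ with $\|\by_t\|\le\|\bz_t\|$, and put
$\pi_t^{(j)}=\Pp(K_t=k,\ |y_{t+j,i_{t,k}}|<\delta/4)$.
If $\overline{\pi^{(j)}}\le1/4$ for $0\le j<L$, then \eqref{eq:hyp} is false.
\end{lemma}
\begin{proof}
Fix $t\ge L$. For $0\le j<L$ and $q\le k$, call $(j,q)$ good if three conditions hold: $K_{t-j}=k$; the site $i=i_{t-j,q}$ differs from the other $kL-1$ sites drawn in the last $L$ frames; and $|y_{t,i}|\ge\delta/4$. Given $K_{t-j}=k$, the spikes of that frame play symmetric roles. So $(j,q)$ is good with probability at least $\frac12-\frac18-\pi^{(j)}_{t-j}$. Good pairs have distinct sites, whence
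\[
D_t\ge\frac{k\delta^2}{16}\sum_{j<L}\Big(\frac38-\pi^{(j)}_{t-j}\Big).
\]
Averaging over $t$ gives $\overline D\ge kL\delta^2/128$.
\end{proof}

Define $O_t=(\bA_t,\bv_t,\br_t)$ and $\cF_t=(m_0,\bv_1,m_1,\dots,\bv_t,m_t)$. Let $U=S$ for a symmetric recursion and $U=\{1,\dots,N\}$ for an $M$-bit recursion. The information read and the information written at frame $t$ are
\[
I_t^-=I(\bz^-_{t,U};O_t\mid\cF_{t-1}),\qquad I_t^+=I(\bz_{t,U};O_t\mid\cF_t).
\]

\begin{lemma}[Entropy balance]\label{lem:entropy}
We have $I_t^-\le D_t^-$ and $\overline{I^+}\le\overline{I^-}\le\rho$.
\end{lemma}
\begin{proof}
Given $(\bz_t^-,\cF_{t-1})$, the law of $O_t$ depends only on $\bz_t^-$. By \eqref{eq:dyn}, its relative entropy with respect to the law for $\bz_t^-=\mathbf 0$ is $\E_{\bA}\|\bA\bz_t^-\|^2=\|\bz_t^-\|^2$. Hence $I_t^-\le I(\bz_t^-,\cF_{t-1};O_t)\le D_t^-$.

Let $\mathsf H$ denote differential entropy and put $H_t=\mathsf H(\bz_{t,U}\mid\cF_t)$. The value $H_0$ is finite, because $\bz_{0,U}$ is Gaussian and independent of $m_0$. Both $\bD_t$ and $\cF_t$ are functions of $(O_t,\cF_{t-1})$, and entropy is invariant under translation. Therefore
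\[
H_t-I_t^+=\mathsf H(\bz_{t,U}\mid O_t,\cF_{t-1})=\mathsf H(\bz^-_{t,U}\mid O_t,\cF_{t-1})
=\mathsf H(\bz^-_{t,U}\mid\cF_{t-1})-I_t^-\ge H_{t-1}-I_t^- .
\]
The last step holds because $\be_t$ is independent of $(\bz_{t-1},\cF_{t-1})$. All entropies here are finite: induction bounds them from below and the second moments bound them from above. Summing gives $\sum_{t\le T}I_t^+\le\sum_{t\le T}I_t^-+H_T-H_0$. Finally, $H_T\le\frac{|U|}2\log(2\pi eD_T/|U|)\le O(\log T)$.
\end{proof}

\begin{lemma}[Small shifts]\label{lem:shift}
Let $\ell_{\bze}=\exp(2\langle\bv_t,\bA_t\bze\rangle-\|\bA_t\bze\|^2)$, the density of the law of $(\bA_t,\bv_t+\bA_t\bze)$ with respect to that of $(\bA_t,\bv_t)$. If $\|\bze\|\le6\delta$, then $\E[\ell_{\bze}^2\,1\{\ell_{\bze}>e\}]\le(k/s)^2$.
\end{lemma}
\begin{proof}
Take $p=3\Lambda+2\le5\Lambda$, so that $2p^2\|\bze\|^2\le\Lambda/2\le n/2$. Integrating over $\bv_t$ and then over $\bA_t$,
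\[
\E\ell_{\bze}^p\le\E e^{p^2\|\bA_t\bze\|^2}=(1-2p^2\|\bze\|^2/n)^{-n/2}\le e^{\Lambda/2}.
\]
The required expectation is at most $e^{-(p-2)}\E\ell_{\bze}^p\le e^{-2\Lambda}\le(k/s)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Take $L=\lfloor\sqrt{s/k}/25\rfloor\ge1$. Then $kL\delta^2\ge c\sqrt{ks}/\Lambda$, so it suffices to refute \eqref{eq:hyp}.

\emph{Step 1: a typical coordinate moves slowly.} Let $\bPi$ permute $S$. Replacing $(\bA_t,\be_t,\bz_0)$ by $(\bA_t\bPi^\T,\bPi\be_t,\bPi\bz_0)$ for all $t$ preserves their joint law. By \eqref{eq:equiv}, it leaves $\br_t$ and $\cF_t$ unchanged and multiplies $\bz_t$, $\bz_t^-$ and $\bD_t$ by $\bPi$. Thus the entries of $\bz_{t,S}$ are exchangeable given $\cF_t$, and those of $\bz^-_{t,S}$ are exchangeable given $\cF_{t-1}$.

For a vector $\bz$, let $\partial\bz=(z_{2p-1}-z_{2p})_{p\le\lfloor s/2\rfloor}$, so that $\|\partial\bz\|^2\le2\|\bz\|^2$. Given $\cF_t$, the law of $\partial\bz_t$ is invariant under all sign changes. Since $\cosh x\le e^{x^2/2}$, every fixed sign vector $\bb$ and every real $\theta$ satisfy
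\[
\E\big[\exp\big(\theta\langle\bb,\partial\bz_t\rangle-\tfrac12\theta^2\|\partial\bz_t\|^2\big)\,\big|\,\cF_t\big]\le1 .
\]
Now let $\bb$ be the sign vector of $\partial\bD_t$, which is a function of $(O_t,\cF_{t-1})$. The Donsker--Varadhan inequality, applied conditionally on $\cF_t$, gives
$\theta\,\E\langle\bb,\partial\bz_t\rangle\le I_t^++\theta^2D_t$.
Optimizing over $\theta$ yields $|\E\langle\bb,\partial\bz_t\rangle|\le2(I_t^+D_t)^{1/2}$. The same argument, conditionally on $\cF_{t-1}$, yields $|\E\langle\bb,\partial\bz_t^-\rangle|\le2(I_t^-D_t^-)^{1/2}$.

We have $\|\partial\bD_t\|_1=\langle\bb,\partial\bz_t\rangle-\langle\bb,\partial\bz_t^-\rangle$. By Lemma~\ref{lem:entropy}, exchangeability and $\lfloor s/2\rfloor\ge s/3$, the quantity $V_t=\E|\Delta_{t,1}-\Delta_{t,2}|$ therefore satisfies
\begin{equation}\label{eq:speed}
\overline V\le12\rho/s .
\end{equation}

\emph{Step 2: so does a coordinate that carries a spike.} Let $\by_t$, $\by_t^-$ and $\bD_t^\circ$ be the restrictions of $\bz_t$, $\bz_t^-$ and $\bD_t$ to $S$, each minus its mean over $S$. Put $f_t(i)=\min\{|\Delta^\circ_{t,i}|/\delta,1\}$. By the triangle inequality and exchangeability, $s^{-1}\sum_{j\in S}\E f_t(j)\le V_t/\delta$.

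Let $F_t(\bz,m,i)$ be the mean of $f_t(i)$ over $(\bA_t,\bv_t,\bv_t')$ when $\bz_t^-=\bz$ and $m_{t-1}=m$. Suppose that $|z_i-z_j|\le4\delta$, and let $\bz'$ be $\bz$ with these two entries exchanged. Then $\|\bz'-\bz\|\le6\delta$. Lemma~\ref{lem:shift} with $\bze=\bz'-\bz$, followed by \eqref{eq:equiv}, gives
\[
F_t(\bz,m,i)\le eF_t(\bz',m,i)+k/s=eF_t(\bz,m,j)+k/s .
\]
Fix a frame $t_0$ and let $i=i_{t_0,k}$. For $t\ge t_0$, on the event $|y^-_{t,i}|\le2\delta$, average this inequality over $j\in S$. For the at most $\|\bz_t^-\|^2/(4\delta^2)$ indices with $|y^-_{t,j}|>2\delta$, use $F_t\le1$ instead. We obtain
\begin{equation}\label{eq:tag}
\E\big[1\{|y^-_{t,i}|\le2\delta\}f_t(i)\big]\le\kappa_t:=\frac{eV_t}{\delta}+\frac ks+\frac{D_t^-}{4s\delta^2}.
\end{equation}
By \eqref{eq:speed} and $\delta\le1/60$, we have $\overline\kappa\le(24e\delta+\frac32)kL/s\le3kL/s$.

\emph{Step 3: the spike survives.} Consider three events, where $t$ ranges over $t_0\le t<t_0+L$. Their probabilities are bounded on average over $t_0$.
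\begin{enumerate}
\item $|y_{t_0-1,i}|>\delta/8$. As $i$ is independent of $\bz_{t_0-1}$, the probability is at most $64\rho/(s\delta^2)=128kL/s$.
\item Another site drawn in these frames equals $i$. The probability is at most $kL/s$.
\item $\sum_t1\{|y^-_{t,i}|\le2\delta\}f_t(i)>1/8$. By \eqref{eq:tag}, the probability is at most $24kL^2/s$.
\end{enumerate}
The total is at most $153kL^2/s<1/4$.

Suppose that $K_{t_0}=k$ and that none of the three events occurs. The innovations in these frames shift the mean over $S$ by at most $kL\delta/s\le\delta/8$ in total. We claim that $y^-_{t,i}$ and $y_{t,i}$ stay within $3\delta/8$ of $-\chi_{t_0,k}\delta$. Indeed, as long as this holds, the indicators in the third event equal one, so the updates move $y_i$ by at most $\delta/8$ in total. The initial value and the shift of the mean each contribute at most $\delta/8$, which closes the induction.

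Hence $|y_{t,i}|\ge5\delta/8$ throughout, and $\overline{\pi^{(j)}}\le1/4$ for all $j<L$. Lemma~\ref{lem:acc} contradicts \eqref{eq:hyp}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Take
\[
L=\Big\lfloor\tfrac1{100}\min\big\{(s/k)^{1/3},(s/M)^{1/2},n\Lambda^2\big\}\Big\rfloor .
\]
The assumptions give $1\le L\le s/(100k)$, and it again suffices to refute \eqref{eq:hyp}.

\emph{Step 1: an extra spike is a change of measure.} Put $X_t=(\bz_t,\cF_t)$. By \eqref{eq:dyn}, $X_t$ is a function of $X_{t-1}$ and the independent input $(\be_t,\bA_t,\bv_t,\bv_t')$. Fix a frame $t_0$, a site $i\in S$ and a sign $\chi$, and let $\ba_{t,i}$ be the $i$-th column of $\bA_t$.

Adding $\chi\delta\mathbf 1_i$ to the signal from frame $t_0$ on has the same effect on the decoder as replacing $\bv_t$ by $\bv_t+\chi\delta\ba_{t,i}$ for $t\ge t_0$. Let $\Pp'$ be the law of \eqref{eq:dyn} after this replacement. Under $\Pp'$ the inputs remain independent across frames, and for $t\ge t_0$ they have density $\ell_t=\ell_{\chi\delta\mathbf 1_i}$ with respect to $\Pp$. The error relative to the augmented signal is $\bz_t-\chi\delta\mathbf 1_i$.

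A frame with $k$ spikes is a frame with $k-1$ spikes and one extra spike, and both values of $K_{t_0}$ have probability $1/2$. Taking $\by_t=\bz_{t,S}$ in Lemma~\ref{lem:acc}, we therefore have
\begin{equation}\label{eq:palm}
\pi^{(j)}_{t_0}\le\frac1{2s}\sum_{i,\chi}\Pp'\big(|z_{t_0+j,i}|>\delta/2\big).
\end{equation}

\emph{Step 2: comparison frame by frame.} All expectations below are under $\Pp$. The density $\varphi_t$ of $\Pp'$ on the $\sigma$-field of $X_t$ satisfies $\varphi_{t_0-1}=1$ and $\varphi_t=\E[\varphi_{t-1}\ell_t\mid X_t]$. Put
\[
\bar\ell_t=\E[\ell_t\mid\bv_t],\qquad W_t=\prod_{t'=t_0}^t\bar\ell_{t'},\qquad
\beta_{t,i}=\big\|\E[\ell_t\mid X_t]-\bar\ell_t\big\|_{L^2}.
\]
The variable $\bar\ell_t$ is the density of $\mathcal N(0,(\frac12+\frac{\delta^2}n)\bI)$ with respect to $\mathcal N(0,\frac12\bI)$. Its second moment is $(1-4\delta^4/n^2)^{-n/2}$. For $t<t_0+L$, independence gives $\E W_t=1$ and $\E W_t^2\le(1-4L\delta^4/n)^{-1/2}$. Since $4L\delta^4/n\le4/60^4$, we get $\|W_t-1\|_{L^2}\le10^{-3}$.

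The product $W_{t-1}$ is a function of $X_t$, so
\[
\varphi_t-W_t=\E\big[\ell_t(\varphi_{t-1}-W_{t-1})\mid X_t\big]+W_{t-1}\big(\E[\ell_t\mid X_t]-\bar\ell_t\big).
\]
Moreover, $\ell_t$ is nonnegative, has mean one and is independent of $X_{t-1}$. Thus $\E|\varphi_t-W_t|\le\E|\varphi_{t-1}-W_{t-1}|+2\beta_{t,i}$. For $t_0\le t<t_0+L$, the total variation distance between the two laws of $X_t$ is consequently
\begin{equation}\label{eq:tv}
\tfrac12\E|\varphi_t-1|\le10^{-3}+\sum_{t'=t_0}^{t_0+L-1}\beta_{t',i}.
\end{equation}

\emph{Step 3: dividing the information among the columns.} Write $\ell_t=\min\{\ell_t,e\}+(\ell_t-e)_+$. The first term is a function of $(\bv_t,\ba_{t,i})$ with values in $[0,e]$, and we apply Pinsker's inequality to it. For the second term we use Lemma~\ref{lem:shift} and the fact that $\E[\,\cdot\mid X_t]-\E[\,\cdot\mid\bv_t]$ is an orthogonal projection in $L^2$. For either sign $\chi$, this gives
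\[
\beta_{t,i}\le2\sqrt{I(\ba_{t,i};X_t\mid\bv_t)}+k/s .
\]
The columns of $\bA_t$ are independent of each other and of $(\bv_t,\cF_{t-1})$. By the chain rule,
\[
\sum_{i\in S}I(\ba_{t,i};X_t\mid\bv_t)\le I(\bA_t;X_t\mid\bv_t)
=I(\bA_t;m_t\mid\cF_{t-1},\bv_t)+I(\bA_t;\bz_t\mid\cF_t)\le M+I_t^+ .
\]
Hence $s^{-1}\sum_i\beta_{t,i}\le2\sqrt{(M+I_t^+)/s}+k/s$. Also, $s^{-1}\sum_i\Pp(|z_{t,i}|>\delta/2)\le4D_t/(s\delta^2)$ by Markov's inequality. Combining these bounds with \eqref{eq:palm}, \eqref{eq:tv} and Lemma~\ref{lem:entropy},
\[
\overline{\pi^{(j)}}\le\frac{4\rho}{s\delta^2}+10^{-3}+2L\sqrt{\frac{M+\rho}s}+\frac{kL}s
\le\frac{9kL}s+10^{-3}+2L\sqrt{\frac Ms}+2\sqrt{\frac{kL^3}s}<\frac14 .
\]
Here we used $\rho\le kL$ and the definition of $L$. Lemma~\ref{lem:acc} contradicts \eqref{eq:hyp}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Fix an admissible sequence and put $D_t=\E\|\bz_t\|^2$. All bounds below are uniform over such sequences.

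\emph{Step 1: the first $d$ layers.} We have $\br'=\bP\be_t+\boldsymbol\omega$ with $\E\|\boldsymbol\omega\|^2=D_{t-1}+n\sigma^2$. Both parts of the theorem have $n\ge Ck\Lambda_N$. Hence, with probability at least $1-2e^{-cn}$, every $5k$-sparse $\bv$ satisfies $|\|\bP\bv\|^2-\|\bv\|^2|\le\|\bv\|^2/4$ \cite{Baraniuk}. Assume this event.

The argument in \eqref{eq:ista} equals $\be_t+\bze$, where $\bze=(\bP^\T\bP-\bI)(\be_t-\bp^{(l-1)})+\bP^\T\boldsymbol\omega$. Let $U$ be the union of the support of $\be_t$ and the positions of the $2k$ largest magnitudes in the argument. At least $k$ indices in $U$ have $|\zeta_i|\ge\vartheta_l$. Since $|U|\le3k$ and every iterate is $2k$-sparse,
\[
\|\bp^{(l)}-\be_t\|\le\|\bze_U\|+\vartheta_l\sqrt k\le2\|\bze_U\|\le\tfrac12\|\bp^{(l-1)}-\be_t\|+3\|\boldsymbol\omega\|.
\]
Thus $\|\hat\be-\be_t\|\le2^{-d}B+6\|\boldsymbol\omega\|$. Off the event, $\|\hat\be-\be_t\|\le2B$. By the assumptions on $d$ and $n$, the vector $\bb=\bh_t-\hh_{t-1}-\hat\be$ has $\E\|\bb\|^2\le C(D_{t-1}+n\sigma^2)$. It is independent of $\bQ$ and of the noise in $\br''$, so
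\begin{equation}\label{eq:tau}
\E\tau_t^2=2\sigma^2+\tfrac2n\E\|\bb\|^2\le C(\sigma^2+D_{t-1}/n).
\end{equation}

\emph{Step 2: the error of $\bu_t$.} Let $\bxi_t=\bu_t-\bh_t$. It has mean zero given the past and $\bb$, because $\E\,\bQ^\T\bQ=\bI$. Let $\hat\bb$ be a unit vector with $\bb=\|\bb\|\hat\bb$. Condition also on $\bQ\hat\bb$ and on the noise, which determine $\tau_t$. The part of $\bxi_t$ orthogonal to $\hat\bb$ is then $\mathcal N(0,\tau_t^2(\bI-\hat\bb\hat\bb^\T))$. With an auxiliary standard normal variable $g_0$, we can therefore write
\[
\bxi_t=\tau_t\bg_t+\psi_t\hat\bb,\qquad \psi_t=\langle\bQ\hat\bb,\br''-\bQ\hat\be\rangle-\|\bb\|-\tau_tg_0,
\]
where $\bg_t$ is standard normal and independent of $\tau_t$ and the past. Moreover,
$\E\psi_t^2=\frac4n\E\|\bb\|^2+2\sigma^2+\E\tau_t^2\le3\E\tau_t^2$.

For a block $\cI$ of frames, put $Y_i=\sum_{t\in\cI}\tau_tg_{t,i}$ and $V=\sum_{t\in\cI}\tau_t^2$. After interpolation by Brownian bridges, $Y_i$ is the final value of a continuous martingale with quadratic variation $V$. Let $Y_i^*$ be its maximal modulus. We use a good-$\lambda$ argument \cite{Burkholder}. The exponential martingale inequality, applied from the first time the modulus reaches $\lambda$, gives
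\[
\Pp(|Y_i|>2\lambda,\ V\le16\lambda^2/\alpha^2)\le2e^{-\alpha^2/32}\,\Pp(Y_i^*\ge\lambda).
\]
Split according to $2\lambda<|Y_i|\le4\lambda$ with $\lambda\in2^{\mathbb Z}$, and use Doob's inequality. This yields
$\E[Y_i^21\{|Y_i|>\alpha\sqrt V\}]\le Ce^{-\alpha^2/32}\E V\le C(k/N)\E V$.
Let $\bar\bxi$ be the mean of $\bxi_t$ over $\cI$, and put $\theta=\alpha\sqrt V/|\cI|$ and $o_i=(|\bar\xi_i|-\theta)_+$. Together with the bound on $\psi_t$, we obtain
\begin{equation}\label{eq:over}
\E\sum_io_i^2\le Ck\max_{t\in\cI}\E\tau_t^2,\qquad \E\theta^2\le\frac{\alpha^2}{|\cI|}\max_{t\in\cI}\E\tau_t^2 .
\end{equation}

\emph{Step 3: one proximal layer.} For real numbers, $a'=a+\phi_\theta(h+\xi-a)$ is the point of $[h+\xi-\theta,h+\xi+\theta]$ nearest to $a$. With $o=(|\xi|-\theta)_+$, it follows that
\begin{equation}\label{eq:clip}
|a'-h|\le2\theta+o,\qquad |a'-h|\le\max\{|a-h|,o\}.
\end{equation}

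\emph{Part (a).} Use the first inequality of \eqref{eq:clip} on the support of $\be_t$ and the second elsewhere. This gives
\[
\|\bz_t\|^2\le\|(1-\nu)\bz_{t-1}+\nu\bxi_t\|^2+8k\alpha^2\tau_t^2+2\sum_io_i^2 .
\]
We have $\E\|\bxi_t\|^2\le CN\E\tau_t^2$ and $\nu^2N=k\Lambda_N\le N$. By \eqref{eq:tau} and \eqref{eq:over},
\[
D_t\le(1-\nu+Ck\Lambda_N/n)D_{t-1}+Ck\Lambda_N\sigma^2 .
\]
The condition on $n$ makes the coefficient at most $1-\nu/2$. Hence $\limsup_tD_t\le Ck\Lambda_N\sigma^2/\nu$, which is the claim.

\emph{Part (b).} Let $t\ge2^J$, and let $o_{j,i}$ be the quantity $o_i$ for the block $\cI_j$. Let $j(i)$ be the largest $j$ such that coordinate $i$ of the signal is constant on $\cI_0\cup\dots\cup\cI_j$. If $j(i)=j<J$, that coordinate changed during the last $2^{j+2}$ frames. Since also $N\le k2^J$, at most $4k2^j$ coordinates have $j(i)=j$, for every $j\le J$.

Use the first inequality of \eqref{eq:clip} at layer $j(i)$ and the second at the layers below it. This gives $z_{t,i}^2\le8\theta_{j(i)}^2+2\sum_jo_{j,i}^2$. Summing over $i$ and using \eqref{eq:tau} and \eqref{eq:over},
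\[
D_t\le Ck\Lambda_N^2\Big(\sigma^2+\frac1n\max\big\{D_{t'}:\ t'\ge0,\ t-2^{J+1}\le t'<t\big\}\Big).
\]
The condition on $n$ makes the coefficient of the maximum at most $1/2$. The errors before frame $2^J$ are bounded in terms of $\gamma$, $N$ and $B$. Hence $\limsup_tD_t\le Ck\Lambda_N^2\sigma^2$. \hfill$\square$

\end{document}
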